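\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Timely Status Update with Silently Departing Terminals: A Sharp Square-Root Law for Slow Churn on the Collision Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Round robin gives $N$ terminals on a collision channel an average age of information (AoI) of about $N/2$. Maintaining it while terminals come and go normally takes signalling. This paper determines how much AoI is lost when that signalling is withdrawn. Terminals appear as a Poisson process of rate $a$ per slot, with mean population $N$. They disappear without warning after i.i.d.\ lifetimes that have a bounded Lipschitz hazard rate and a finite third moment. They share a clock and know these statistics. The base station reports only slot outcomes, which a terminal learns only when it transmits or listens, and on average at most $\ell$ terminals listen per slot. We prove that as $a\to0$, with $N\ge a^{-3}$ and $\ell\le(\log\frac1a)^{-13}$, the minimum AoI over all decentralized policies is $\frac N2[1+(1+o(1))\Psi]$, where $\Psi=\gamma-\ell/2$ for $\ell\le\gamma$ and $\Psi=\gamma^2/(2\ell)$ for $\ell\ge\gamma$. Here $\gamma=\rho\sqrt a$, and $\rho\le1$ is an explicit functional of the lifetime law that equals $1$ exactly for exponential lifetimes. The optimum is attained by a round robin in which terminals monitor each other in pairs. For $\ell\le\gamma$, every asymptotically optimal policy spends a fraction $(\gamma-\ell)/2+o(\gamma)$ of the slots on collisions of exactly two terminals. If terminals instead have polylogarithmically many rounds of notice before they disappear, a relative loss of $O(a\log^9\frac1a)$ is achievable with no listening.
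\end{abstract}

\section{Introduction}
A massive Internet of Things (IoT) uplink carries status updates from many inexpensive terminals to one base station (BS). The terminals sleep most of the time to save energy, and their population is never fixed. New ones are switched on, while others fail, exhaust their batteries or move out of range. We call this turnover \emph{churn}.

The freshness of the collected data is measured by the age of information (AoI), the time since the newest delivered update was generated \cite{kaul12}. For a fixed population of $N$ terminals with fixed packet arrival rates, Jiang, Krishnamachari, Zheng, Zhou and Niu \cite{jiang18} showed that the minimum average AoI is asymptotically $N/2$, and that round robin with one-packet buffers attains it. Their aim was to minimize AoI with little signalling, so they also proposed a decentralized round robin (DRR) that accommodates churn. In DRR every terminal hears the feedback of every slot, and the BS broadcasts the population size and the position of the rotation whenever a terminal joins. They do not analyze the AoI under churn, or ask how much of this signalling is necessary.

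The difficulty lies in the disappearances. A newcomer can make itself noticed by transmitting. A terminal that has vanished leaves only an idle slot, which sleeping terminals do not hear. A policy could respond in many ways, for instance by probing, by leasing slots, or by exchanging coded messages through patterns of collisions. We determine the best that any such policy can do when the BS only reports slot outcomes. Let $a$ be the number of appearances per slot and $\ell$ the number of listeners per slot. Our results hold for Poisson appearances and regular lifetime laws, as $a\to0$ with $N\ge a^{-3}$ and $\ell\le(\log\frac1a)^{-13}$. The contributions are as follows.

\begin{itemize}
\item We prove a lower bound on the AoI of every decentralized policy. Without listening, the AoI exceeds $N/2$ by a relative amount of at least $(\rho-o(1))\sqrt a$, where $\rho$ depends explicitly on the lifetime law. The proof compares the system with copies in which one or two departed terminals have stayed.
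\item We construct a policy, RR-PAIR, that matches the bound, including its constant, for every listening rate in the above range. It uses a common clock and the statistics of the churn. It needs no identifiers, no control bits in packets and no scheduling messages from the BS.
\item We locate a threshold at $\ell=\rho\sqrt a$. Below it, asymptotically optimal policies must cause two-terminal collisions at a rate that we determine. In contrast, a scheduler with full information never benefits from a collision \cite[Lemma 1]{jiang18}.
\item We show that the square root is due to the lack of warning. Polylogarithmically many rounds of advance notice reduce the relative loss to $O(a\log^9\frac1a)$.
\end{itemize}

Section \ref{sec:model} gives the model and the main results. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:alg} describes RR-PAIR, and Section \ref{sec:upper} analyzes it. Section \ref{sec:notice} treats advance notice, and Section \ref{sec:concl} concludes. Several lemmas are proved in the appendix.

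\subsection{Related Work}
For a fixed population with fresh packets always available, the optimum under central scheduling is $(N+1)/2$ \cite{kadota16,jiang18}. Slotted ALOHA gives about $eN$ \cite{kaul17}. Age thresholds reduce this to $1.417N$ with acknowledgments \cite{yavascan21} and to $eN/2$ with collision feedback \cite{chen19}. Backoff without feedback gives $2.156N$ \cite{zhu26}.

Terminals can also learn a collision-free schedule \cite{fang13,topbas26}. Dester \cite{dester26} derives the acquisition time of such a schedule when terminals hear only their own acknowledgments, and lists population changes as an open extension. The learning protocols in \cite{deshpande22,szczech26} are tested on changing populations. To our knowledge, no earlier work bounds the cost of churn over all policies or identifies an optimal policy.

Inspecting a system at a rate proportional to the square root of its hazard rate goes back to Keller \cite{keller74}, and our constant $\rho$ is the integral that this rule produces. Related rules are known for failure detectors \cite{so07} and network probes \cite{cohen14}. Those works assume an inspector with a given cost or budget for inspections. Our model has neither. We must prove that no use of the channel does better than inspection, find the price of an inspection, and show that all remaining coordination has lower-order cost. The construction borrows two known tools: the sweep of transmission probabilities from the Decay protocol \cite{bgi92}, and the encoding of bits as deliberate collisions, as in multiplayer bandits \cite{boursier19}.

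\section{System Model, Problem Formulation and Main Results}
\label{sec:model}
Fix a positive random variable $L$ with $\E L=1$ and $\E L^3<\infty$. Its survival function is $S(x)=\exp(-\int_0^x r)$, where the hazard rate $r$ is bounded and Lipschitz. Let $\mu=a/N$. Terminals appear at the points $b_i$ of a Poisson process of rate $a$ on the real line. Terminal $i$ disappears at $d_i=b_i+L_i/\mu$, where the $L_i$ are independent copies of $L$. It is \emph{present} in slot $t\in\{1,2,\dots\}$ if $b_i\le t<d_i$, and its \emph{seniority} is then $x_i(t)=\mu(t-b_i)$. The seniorities in a slot form a Poisson process of intensity $NS(x)\,dx$. In particular, the number $n(t)$ of present terminals is Poisson with mean $N$.

In each slot, a present terminal transmits, listens or sleeps. The slot is idle, a success or a collision according as it has zero, one or more transmitters. A transmitter learns only whether it succeeded. A listener learns which of the three outcomes occurred and can read a successful packet. A sleeper learns nothing. The BS sends no other information.

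\begin{defi}[Decentralized policy]
\label{def:policy}
In a decentralized policy, the action and packet content of a terminal are functions of the slot index, its appearance time, its past observations and auxiliary random variables. The lifetimes are independent of the appearance times and auxiliary variables taken together. The policy may depend on $a$, $N$ and $S$. Its \emph{listening rate} is the upper limit, as $T\to\infty$, of the expected number of listeners per slot in slots $1,\dots,T$.
\end{defi}

The auxiliary variables may be private or shared. They may include identifiers, and even the appearance times of all other terminals.

Every transmission carries a fresh status (see Remark \ref{rem:bern} for random packet arrivals). The AoI $h_i(t)$ equals $1$ in the first slot in which $i$ is present and in each slot in which it succeeds. Otherwise $h_i(t)=h_i(t-1)+1$. Define
\begin{equation}
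\bar h^{(T)}=\frac1{NT}\,\E\sum_{t=1}^T\ \sum_{i\text{ present}}h_i(t),\qquad
\bar h=\limsup_{T\to\infty}\bar h^{(T)} .
\end{equation}
The \emph{excess} of a policy is $\Gamma=2\bar h/N-1$, and likewise $\Gamma^{(T)}=2\bar h^{(T)}/N-1$. Let $\bar h_{\rm opt}$ be the infimum of $\bar h$ over decentralized policies with listening rate at most $\ell$.

Throughout, the law of $L$ is fixed, and asymptotic statements are uniform over the regime
\begin{equation}
\label{eq:regime}
a\to0,\qquad N\ge a^{-3},\qquad 0\le\ell\le\left(\log\tfrac1a\right)^{-13}.
\end{equation}
This includes letting $N\to\infty$ first. A mean lifetime lasts $1/a$ rounds of $N$ slots, so small $a$ means that a terminal typically delivers many updates.

\subsection{Main Results}
Define
\begin{equation}
\rho=\int_0^\infty S(x)\sqrt{r(x)}\,dx,\qquad \gamma=\rho\sqrt a,\qquad
\Psi=\begin{cases}\gamma-\ell/2,&\ell\le\gamma,\\[1mm] \gamma^2/(2\ell),&\ell\ge\gamma.\end{cases}
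\end{equation}
Both $S$ and $Sr$ integrate to one. By the Cauchy--Schwarz inequality, $0<\rho\le1$, with $\rho=1$ exactly when $L$ is exponential.

\begin{theorem}
\label{thm:lower}
In the regime \eqref{eq:regime}, every decentralized policy with listening rate at most $\ell$ has $\Gamma\ge(1-o(1))\Psi$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
In the regime \eqref{eq:regime}, RR-PAIR with suitable parameters has listening rate at most $\ell$ and $\Gamma\le(1+o(1))\Psi$. It uses only private randomness, and no terminal reads a packet.
\end{theorem}

\begin{coro}
\label{cor:main}
In the regime \eqref{eq:regime},
\begin{equation}
\bar h_{\rm opt}=\frac N2\Big[1+(1+o(1))\Psi\Big].
\end{equation}
In particular, with exponential lifetimes and no listening, $\bar h_{\rm opt}=\frac N2\big[1+\sqrt a+o(\sqrt a)\big]$.
\end{coro}

The proof of Theorem \ref{thm:lower} also determines how optimal policies use the channel.

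\begin{coro}
\label{cor:structure}
In the regime \eqref{eq:regime}, let $\ell\le\gamma$, and consider decentralized policies with listening rate at most $\ell$ and $\Gamma=(1+o(1))\Psi$. Over all sufficiently long horizons, the expected fractions of idle slots, of collisions of exactly two terminals, and of larger collisions are, respectively,
\[
\gamma/2+o(\gamma),\qquad(\gamma-\ell)/2+o(\gamma),\qquad o(\gamma).
\]
\end{coro}

\begin{theorem}
\label{thm:notice}
There is an absolute constant $c_0$ with the following property. Suppose that, beyond Definition \ref{def:policy}, each terminal $i$ learns $d_i$ by time $\max\{b_i,\,d_i-c_0N\log^3\frac1a\}$. Then, as $a\to0$ with $N\ge a^{-3}$, some policy that never listens has $\Gamma=O(a\log^9\frac1a)$.
\end{theorem}

\begin{remark}
To interpret $\Psi$, take exponential lifetimes and suppose that each terminal is inspected $z$ times per round at even intervals. Unnoticed disappearances then leave about a fraction $a/(2z)$ of the slots idle. A listener inspects one terminal and uses no slot. A two-terminal collision uses one slot and inspects both participants. The quantity $\Psi$ is the minimum of $a/(2z)+(z-\ell)/2$ over $z\ge\ell$.
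\end{remark}

\begin{remark}
\label{rem:bern}
Suppose that, as in \cite{jiang18}, each terminal receives packets by an independent Bernoulli process of rate $\lambda$. Let it start with a packet and always keep its latest one. The AoI is then at least $h_i(t)$, and the arrivals can be treated as auxiliary variables. RR-PAIR ignores the arrivals, so its average AoI increases by at most $1/\lambda$. Hence Corollary \ref{cor:main} still holds whenever $1/\lambda=o(N\Psi)$.
\end{remark}

The proofs use the notation $y=\max\{\gamma,\ell\}$ and $\eps=a/y$. In the regime \eqref{eq:regime},
\begin{equation}
\label{eq:scales}
y\to0,\quad \eps=O(y),\quad a=o(\eps),\quad \frac{\gamma^2}{y}=\rho^2\eps,\quad
\Psi=\frac{\rho^2\eps}{2}+\frac{y-\ell}{2}=\Theta(\eps).
\end{equation}

\section{Proof of Theorem \ref{thm:lower}: Lower Bound for All Policies}
\label{sec:lower}
We may assume that $\Gamma\le2\Psi$. Take any $T$ large enough that $\Gamma^{(T)}\le3\Psi$, that $N\le aT$, and that the expected number of listening actions is at most $(\ell+a)T$. All counts in this section refer to slots $1,\dots,T$. The expected number of terminals that are ever present is at most $2aT$.

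Let $\iota$, $\kappa$ and $\kappa_2$ be the expected fractions of idle slots, collisions and two-terminal collisions. Divide the slots in which a terminal is present into \emph{gaps}, starting a new gap at each of its successes. With $X$ denoting the length of a gap, put $V=\frac1T\E\sum_{\rm gaps}(X/N-1)^2$. The first lemma, proved in the appendix, shows that both wasted slots and uneven gaps raise the AoI.

\begin{lemma}
\label{lem:gaps}
$\Gamma^{(T)}\ge\iota+\kappa+V-2a$. In particular, $\iota$, $\kappa$ and $V$ are $O(\eps)$.
\end{lemma}

We next identify the slots in which other terminals can notice that a terminal is present.

\begin{defi}[Check]
A slot is a \emph{check} of terminal $i$ if $i$ transmits and either exactly one other terminal transmits, or no other terminal transmits and some terminal listens.
\end{defi}

The expected number of checks, plus the expected number of terminals, is at most $\chi T$, where
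\begin{equation}
\chi=2\kappa_2+\ell+3a=O(y).
\end{equation}
Fix constants $s>0$ and $\eta\in(0,1)$, on which implied constants may depend. Put
\[
D=\left\lceil\frac{s\rho\eps}{\mu\sqrt\eta}\right\rceil,\qquad\text{so that }\ \mu D=O(\eps)\ \text{ and }\ D/N=O(1/y).
\]
Let $c_i(t)$ be the largest of the following: $t-D$, the first slot of $i$, and the last check of $i$ strictly before $t$, if there is one. Define the \emph{risk}
\begin{equation}
\xi_i(t)=\int_{x_i(c_i(t))}^{x_i(t)}r(x)\,dx=O(\eps).
\end{equation}
Let $\delta=\eps^{1/3}$. Call a success \emph{regular} if it immediately follows a gap of the same terminal with $|X-N|\le\delta N$. Let
\[
\Xi=\frac1T\,\E\sum_{\text{regular successes }(i,t)}\xi_i(t).
\]
The main step is to show that risk turns into idle slots under every policy.

\begin{lemma}
\label{lem:ghost}
$\iota\ge\Xi-O(\eps^2)$.
\end{lemma}

\begin{IEEEproof}
Condition on the appearance times and the auxiliary variables. The $d_i$ are then independent, and they determine the evolution of the system, which we call the real run. Let $R^i$ be the run obtained by replacing $d_i$ with $\infty$, and let $R^{ij}$ be the run obtained by replacing both $d_i$ and $d_j$. The run $R^i$ does not depend on $d_i$, and it agrees with the real run in all slots before $d_i$.

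\emph{Step 1: one departed terminal.} Let $A_i(t)$ be the event that $i$ has a regular success in slot $t$ of $R^i$ and $c_i(t)<d_i\le t$. Here $c_i(t)$ and $\xi_i(t)$ are computed in $R^i$.

On $A_i(t)$, no slot $v$ with $d_i\le v<t$ is a check of $i$ in $R^i$. In such a slot, $i$ does not transmit, or collides with at least two others, or transmits alone and unheard. In each case, removing $i$ changes no other observation. By induction over slots, the other terminals make the same observations before slot $t$ in $R^i$ and in the real run. They therefore act in the same way in slot $t$, and so slot $t$ is idle in the real run.

Given the other disappearance times, the probability that $c_i(t)<d_i\le t$ is
\[
S\big(x_i(c_i(t))\big)-S\big(x_i(t)\big)=\big(e^{\xi_i(t)}-1\big)\Pr\{d_i>t\}\ge\xi_i(t)\Pr\{d_i>t\}.
\]
When $d_i>t$, the run $R^i$ is the real run through slot $t$. Hence $Z_t=\sum_i\mathbf 1_{A_i(t)}$ satisfies $\E\sum_tZ_t\ge T\Xi$. Since $\mathbf 1\{Z\ge1\}\ge Z-\binom Z2$ for integers $Z\ge0$,
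\begin{equation}
\label{eq:bonf}
\iota\ge\Xi-\frac1T\,\E\sum_{t}\binom{Z_t}2 .
\end{equation}
The last term accounts for idle slots that are attributed to several departed terminals.

\emph{Step 2: two departed terminals.} Call a slot a \emph{contact} of $\{i,j\}$ if one of them transmits, the other transmits or listens, and no third terminal transmits. We claim that on $A_i(t)\cap A_j(t)$ the run $R^{ij}$ has a contact of $\{i,j\}$ in a slot $u\le t$ with $d_i,d_j\in(u-D,u]$.

Assume that $d_i\le d_j$. Consider the action of $i$ in $R^i$ and the action of $j$ in $R^j$. Let $u\ge d_j$ be the first slot that is idle in the real run and in which one of these two actions is to transmit and the other is to transmit or listen. Slot $t$ qualifies, so $u\le t$. Also $d_i>t-D\ge u-D$.

We show that in $R^{ij}$, before slot $u$, terminal $i$ observes what it does in $R^i$, terminal $j$ what it does in $R^j$, and every other terminal what it does in the real run. Before $d_j$ this follows from Step 1, because there $R^{ij}$ equals $R^i$ and $R^j$ equals the real run. Now let $d_j\le v<u$, and suppose that the assertion holds before slot $v$. Then the actions in slot $v$ agree as well. There are three cases.
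\begin{itemize}
\item Slot $v$ is a collision in the real run. Then it is a collision in all four runs.
\item Slot $v$ is a success in the real run. Then $i$ does not transmit, since that would be a check in $R^i$, and neither does $j$. All four runs have the same outcome and the same packet.
\item Slot $v$ is idle in the real run. If neither $i$ nor $j$ transmits, it is idle in all four runs. If one of them transmits, the other sleeps because $v<u$, and no third terminal listens because $v$ is not a check. The transmitter is the only observer, and it sees a success in both relevant runs.
\end{itemize}
This completes the induction. The actions in slot $u$ therefore agree too, so $u$ is a contact in $R^{ij}$.

\emph{Step 3: counting.} The run $R^{ij}$ does not depend on $(d_i,d_j)$. Since $r$ is bounded,
\[
\Pr\{d_i,d_j\in(u-D,u]\}\le O(\eps^2)\Pr\{d_i>u,\ d_j>u\}.
\]
On the event on the right, $R^{ij}$ is the real run through slot $u$. Sum over $u$ and $\{i,j\}$. The expected number of pairs for which $A_i(t)\cap A_j(t)$ holds for some $t$ is then at most $O(\eps^2)$ times the expected number of contacts in the real run. Each real contact uses its own two-terminal collision or listening action, so the latter number is at most $(\kappa_2+\ell+a)T=O(y)T$.

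Finally, $A_i(t)$ requires $d_i\le t<d_i+D$, and regular successes of $i$ in $R^i$ are at least $N/2$ slots apart. Each pair thus contributes to at most $2D/N+1=O(1/y)$ values of $t$. The last term of \eqref{eq:bonf} is therefore $O(\eps^2)$.
\end{IEEEproof}

Risk can be kept small only by frequent checks. The next lemma, proved in the appendix, makes this precise.

\begin{lemma}
\label{lem:risk}
$\displaystyle \Xi\ge s\rho(\rho-\sqrt\eta)\,\eps-\frac{s^2\gamma^2}{2y^2}\,\chi-o(\eps)$.
\end{lemma}

Since $\eta$ is arbitrary, Lemmas \ref{lem:ghost} and \ref{lem:risk} give, for every fixed $s>0$,
\begin{equation}
\label{eq:key}
\iota\ge\frac{s\gamma^2}{y}-\frac{s^2\gamma^2}{2y^2}(2\kappa_2+\ell)-o(\eps).
\end{equation}
Take $s=1$ and apply Lemma \ref{lem:gaps}. Because $\gamma\le y$ and $\kappa_2\le\kappa$,
\[
\Gamma^{(T)}\ge\frac{\gamma^2}{y}-\frac{\gamma^2\ell}{2y^2}-o(\eps)=\Psi-o(\eps).
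\]
The error term depends on neither $T$ nor the policy. This proves Theorem \ref{thm:lower}.

\begin{IEEEproof}[Proof of Corollary \ref{cor:structure}]
Here $y=\gamma$. Put $q=(2\kappa_2+\ell)/\gamma$. For large $T$, Lemma \ref{lem:gaps} and \eqref{eq:key} give
\[
\frac\iota\gamma+\frac q2+\frac{\kappa-\kappa_2}{\gamma}\le1+o(1),\qquad
\frac\iota\gamma\ge s-\frac{s^2q}{2}-o(1).
\]
Thus $(1-s)\big(\frac{1+s}2q-1\big)\le o(1)$ for each fixed $s$. Taking $s$ slightly below and slightly above $1$ shows that $q\to1$. The two inequalities with $s=1$ then give $\iota/\gamma\to1/2$ and $\kappa-\kappa_2=o(\gamma)$.
\end{IEEEproof}

\section{Decentralized RR-PAIR Algorithm}
\label{sec:alg}
RR-PAIR runs a round robin over a fixed list of positions, called \emph{seats}. Most seats are arranged in pairs whose owners inspect each other. An owner that finds its partner seat vacant passes the number of that seat to a terminal that needs one. Terminals waiting for such a seat use a small pool of spare seats.

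Splitting a large system into interleaved subsystems keeps the seat numbers short. Lemmas \ref{lem:split} and \ref{lem:elect} are proved in the appendix.

\begin{lemma}
\label{lem:split}
Let $k=\lfloor a^3N\rfloor$. A policy for the parameters $(a,N/k)$ with excess $\Gamma'$ yields a policy for $(a,N)$ with the same listening rate and excess at most $\Gamma'+2a^3$.
\end{lemma}

We therefore assume from now on that $a^{-3}\le N<2a^{-3}$. Put $J=\lceil\log_2 4N\rceil$ and $Q=J^3=\Theta(\log^3\frac1a)$. A probability is \emph{negligible} if it is $O(a^c)$ for every constant $c$.

\subsection{Two Primitives}
An \emph{election} takes $Q$ slots, and its contenders are fixed in its first slot. A contender that has not yet succeeded transmits independently with probability $2^{-k}$, where $k$ cycles through $1,\dots,J$ from slot to slot. After a success it transmits in all remaining slots, which blocks the others for as long as it is present. So at most one terminal present in the last slot has succeeded. If there is one, it is the \emph{winner}. The election is \emph{spoiled} if a contender is absent in its last slot.

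\begin{lemma}
\label{lem:elect}
Given the past and all appearance and disappearance times, an unspoiled election with between $1$ and $2N$ contenders has a winner except with negligible probability.
\end{lemma}

A \emph{transfer} takes $2Q+J+1$ slots. Its participants, fixed in its first slot, are \emph{writers}, each holding a seat number, and \emph{readers}. One election is held among the writers and one among the readers. In the next $J$ slots the winning reader always transmits, and the winning writer transmits exactly when the corresponding bit of its seat number is $1$. In the final slot both transmit.

If the final slot is a collision, the reader knows that a writer was present throughout. It decodes the number from its own outcomes and becomes the owner of that seat. The winning writer takes no further part as a writer in that period. A transfer is \emph{spoiled} if a participant is absent in its last slot.

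\subsection{Seats and Schedule}
Fix $\eta\in(0,1)$, on which implied constants may depend, and put
\begin{equation}
G=\lceil y^{-1/4}\rceil,\qquad H=\lceil 1/(aG^2)\rceil,\qquad \Delta=aNG .
\end{equation}
By \eqref{eq:regime}, $Q=o(G)$. Time is divided into \emph{epochs}. The \emph{founders} of an epoch are the terminals present in its first slot. A founder with seniority $x$ in that slot has class $j$ if $(j-1)\eta\le r(x)<j\eta$. Let $r_j=j\eta$, and let $\pi_jN$ be the expected number of founders of class $j$. We keep only the finitely many classes with $\pi_j>0$. Define
\begin{equation}
\hat\rho=\sum_j\pi_j\sqrt{r_j}\in[\rho,\rho+\sqrt\eta],\qquad
K_j=\left\lceil\frac{\hat\rho}{yG\sqrt{r_j}}\right\rceil,\qquad
\Phi=\frac{\hat\rho^2\eps N}{2}.
\end{equation}
Note that $K_j\to\infty$, $K_j=o(\Delta)$ and $\Delta=o(\Phi)$.

Class $j$ has $M_j$ \emph{main seats}, where $M_j$ is the largest multiple of $2K_j$ not exceeding $\pi_jN-\Delta$. These seats are arranged in pairs, and the pairs are divided into $K_j$ equal \emph{sectors}. The total $M=\sum_jM_j$ satisfies $N-O(\Delta)\le M\le N-\Delta$. There are also $m=\lceil(1+3\eta)\Phi\rceil$ \emph{spare seats}. A \emph{round} has one slot for each of the $F=M+m$ seats, and $N\le F\le N+m$.

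An epoch has an initial phase followed by $H$ \emph{periods}. In period $p$, sector $p\bmod K_j$ of each class $j$ is inspected. The number of inspected pairs is
\[
I=\sum_j\frac{M_j}{2K_j}\le\frac{yGN}{2}.
\]
The first $I_0=\min\{I,\lfloor\ell GN/2\rfloor\}$ of them are inspected by listening, and the others by collision. One epoch runs as follows, with Phases 1 to 4 repeated in each period.

\medskip
\noindent\textbf{Algorithm RR-PAIR (one epoch).}
\begin{itemize}
\item \emph{Phase 0 (main seats).} All seats are released. For each main seat in turn, the present founders of its class that have no seat hold an election. The winner takes the seat.
\item \emph{Phase 1 (spare seats).} For each spare seat in turn, an election is held among the terminals that have been present since the first slot of the period and have no seat. The winner takes the seat.
\item \emph{Phase 2 (updates).} There are $G$ rounds, in which each owner transmits in the slot of its seat. In the last round, each owner in a pair inspected by listening listens to the slot of its partner seat. The spare seats are then released.
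\item \emph{Phase 3 (collisions).} Each of the other $I-I_0$ inspected pairs has one slot, in which its owners transmit.
\item \emph{Phase 4 (handover).} An owner that heard an idle slot in Phase 2, or succeeded in Phase 3, becomes a writer for this phase and holds the number of its partner seat. There are $m$ transfers. The readers in each are all present terminals without a main seat.
\end{itemize}
\medskip

Every phase has a fixed length, so a newcomer can locate itself in the schedule from the clock. A seat is handed over only after it was found vacant, and only by one writer. By induction, no seat ever has two owners, Phase 2 has no collisions, and every inspection gives the correct answer.

A period has length $P=GF+C$, where
\begin{equation}
\label{eq:C}
C=I-I_0+m(3Q+J+1)\le\frac{(y-\ell)GN}{2}+O(\eps NQ).
\end{equation}
By \eqref{eq:scales}, $C=O(\eps GN)=o(N)$, and so $P=(1+o(1))GN$. An epoch has $\Theta(N/(aG))$ slots, which is polynomial in $1/a$. A period has at most $2I_0\le\ell P$ listening actions, so the listening rate is at most $\ell$.

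\section{Proof of Theorem \ref{thm:upper}: Asymptotic Optimality of RR-PAIR}
\label{sec:upper}
Call an epoch \emph{served} if at most $3N$ terminals are ever present in it, and every terminal present at the start of a period holds a seat in Phase 2 of that period for as long as it remains present.

\begin{lemma}
\label{lem:served}
Each epoch of RR-PAIR is served except with negligible probability.
\end{lemma}

\begin{IEEEproof}
We use the following form of the Chernoff bound. Suppose that events are revealed slot by slot, are conditionally independent within a slot, and have conditional probabilities that always sum to at most $\nu$. Then more than $(1+\eta)\nu$ of them occur with probability at most $e^{-\eta^2\nu/3}$. This follows from the supermartingale $(1+\eta)^{Y}e^{-\eta\Sigma}$, where $Y$ is the running count and $\Sigma$ is the running sum of conditional probabilities.

\emph{Step 1: population estimates.} The disappearance times form a Poisson process of rate $a$. Poisson tail bounds, Lemma \ref{lem:elect} and a union bound show that the following statements hold except with negligible probability.
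\begin{itemize}
\item[(a)] $|n(t)-N|\le aN$ throughout the epoch, and class $j$ has at least $\pi_jN-aN$ founders.
\item[(b)] The epoch has $O(N/G)$ appearances and disappearances. There are at most $2aNQ$ disappearances in Phase 0, $O(\Delta)$ in each period, and $O(aHmQ)=o(\Phi)$ in all handovers together.
\item[(c)] Every unspoiled election with a contender has a winner.
\end{itemize}
Each spoiled election or transfer contains a disappearance, so (b) also bounds their numbers. Since $\Delta>aN+2aNQ$, every election in Phase 0 has a contender. Thus only $O(\Delta)$ main seats are vacant at the start of period $1$. Call an owner that obtained its seat by a transfer a \emph{replacement}. By (b), there are at most $c_1N/G$ replacements at any time, for a constant $c_1$. Finally, $n(t)>M$, so every transfer has a reader.

\emph{Step 2: two counts.} Let $U(t)$ be the number of vacant main seats. Let $\tau$ be the first slot of the epoch, from the start of period $1$ on, with $U(\tau)>(1+2\eta)\Phi$. We will show that there is no such slot. Given the history through a slot, present terminals disappear before the next slot independently, one of seniority $x$ with probability at most $\mu\sup_{[x,x+\mu]}r$. Seniorities change by $O(1/G)$ within an epoch. This probability is therefore at most $\mu(r_j+O(1/G))$ for a founder of class $j$, and $O(\mu)$ for any terminal.

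Fix a slot $t$ in one of the periods. The \emph{window} of a main seat ends at $t$. It begins at the start of the last period that was completed before $t$ and inspected this seat, or at the start of period $1$ if there is none. Windows are deterministic, and those of the $K_j$ sectors of class $j$ have lengths at most $2P,3P,\dots,(K_j+1)P$. Let $Y_t$ count the disappearances of owners within the windows of their seats. We omit disappearances that follow a slot with more than $c_1N/G$ replacements, which has no effect under (a)--(c). The conditional probabilities for $Y_t$ sum to at most
\[
\sum_j\mu\big(r_j+O(1/G)\big)M_jP\,\frac{K_j+3}{2}
+O\!\left(\frac NG\cdot\mu\cdot\frac Ny\right)=(1+o(1))\Phi .
\]
The first term covers the owners seated in Phase 0, and the second covers the replacements.

Let $Y'$ count the occasions, from the start of period $1$ up to $\tau$ or the end of the epoch, on which a pair has at least one owner and all its owners disappear before the next slot. This has conditional probability $O(\mu)$ for each of the $O(\Phi)$ pairs with one owner, and $O(\mu^2)$ for a pair with two. Over the epoch these probabilities sum to $O(\Phi/G)$.

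Since $\Phi/G\ge1/a$ for small $a$, the Chernoff bound and a union bound give, except with negligible probability,
\begin{itemize}
\item[(d)] $Y_t\le(1+\eta+o(1))\Phi$ for all $t$, and $Y'=O(\Phi/G)$.
\end{itemize}

\emph{Step 3: vacancies do not accumulate.} Assume (a)--(d), and suppose that $\tau$ exists. At most $Y_\tau$ of the seats vacant at $\tau$ lost an owner within their windows. At most $O(\Delta)$ have been vacant since the start of period $1$. Each remaining one was vacant throughout a completed period in which it was inspected. There are two cases.

In the first case, its partner seat was vacant in some slot of that period. The pair then had no owner. At most $Y'+O(\Delta)=o(\Phi)$ pairs have been in this state since the start of period $1$.

In the second case, the partner became a writer and stayed present through the handover. That handover had at most $(1+2\eta)\Phi$ writers, since it ended before $\tau$. Only $O(\Delta)$ of its $m$ transfers were spoiled, and every unspoiled transfer removes a writer if any is left. So this writer won in some transfer. A reader was available and yet the seat stayed vacant, so that transfer was spoiled. By (b), this accounts for $o(\Phi)$ seats.

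Altogether $U(\tau)\le(1+\eta+o(1))\Phi$, a contradiction.

\emph{Step 4: the spare seats suffice.} At the start of a period, the number of terminals without a main seat is
\[
n(t)-M+U(t)\le(1+2\eta)\Phi+O(\Delta).
\]
Of the $m$ elections in Phase 1, only $O(\Delta)$ are spoiled. Since $\Delta=o(\Phi)$, all of these terminals that remain present obtain a seat. The bound of $3N$ terminals follows from (a) and (b).
\end{IEEEproof}

The next lemma, proved in the appendix, converts this into a bound on the AoI. It is stated so that it also applies in Section \ref{sec:notice}.

\begin{lemma}
\label{lem:age}
Consider a policy with the above phase structure, in which no seat has two owners and at most $m$ present terminals give up a main seat in each handover. Suppose that $M\le N$, $F=(1+o(1))N$, $C=o(N)$, $Q\le G\le a^{-1/2}$ and $H=\lceil1/(aG^2)\rceil$. If each epoch is served except with negligible probability, then
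\[
\Gamma\le\frac{F-N}{N}+(1+o(1))\frac{C}{GN}+O\!\left(\frac m{GN}+aG^3\right).
\]
\end{lemma}

For RR-PAIR, $m/(GN)=O(\eps/G)$ and $aG^3=\eps yG^3=O(\eps/G)$. Using $F-N\le m$, the bound \eqref{eq:C} and $Q=o(G)$, we obtain
\[
\Gamma\le(1+3\eta)\frac{(\rho+\sqrt\eta)^2\eps}{2}+\frac{y-\ell}{2}+o(\eps).
\]
This holds for each fixed $\eta$. Letting $\eta$ tend to zero sufficiently slowly with $a$ gives $\Gamma\le(1+o(1))\Psi$ by \eqref{eq:scales}. Lemma \ref{lem:split} extends the bound to all $N\ge a^{-3}$. This proves Theorem \ref{thm:upper}, and with Theorem \ref{thm:lower} it proves Corollary \ref{cor:main}.

\section{Proof of Theorem \ref{thm:notice}: Disappearances with Advance Notice}
\label{sec:notice}
The splitting in Lemma \ref{lem:split} divides $N$ and the length of the notice by the same factor, so we again assume that $N<2a^{-3}$. Choose $c_0$ so that the notice is at least $4NQ$ slots. We use the phases of RR-PAIR with one class, no inspections, and the parameters
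\[
G=Q,\quad H=\lceil1/(aG^2)\rceil,\quad\Delta=\lceil8aNQ\rceil,\quad M=\lfloor N\rfloor-\Delta,\quad m=3\Delta .
\]
Then $C=O(aNQ^2)$ and $P=(1+o(1))NQ$. Phase 0 together with period $1$ takes at most $3NQ$ slots, and so do any two consecutive periods. The notice therefore permits the following two changes.

First, only founders that will be present through period $1$ contend in Phase 0. Second, in the handover of a period $p<H$, call a terminal \emph{staying} if it will be present through period $p+1$. The writers are the owners of main seats that are not staying. Each holds the number of its own seat and gives the seat up when it wins. The readers are the staying terminals without a main seat. The handover of period $H$ is left idle.

Except with negligible probability, statements (a) and (c) in the proof of Lemma \ref{lem:served} hold, at most $3N$ terminals are ever present in the epoch, and any $3NQ$ consecutive slots of it contain at most $6aNQ$ disappearances. On this event, more than $M$ terminals contend in Phase 0 and no election there is spoiled. So all main seats are held by terminals that are present through period $1$.

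Suppose that the same is true for period $p<H$. Its handover has at most $6aNQ\le m$ writers, and no transfer is spoiled. More than $M$ terminals are staying, so there is always a reader. Hence all main seats end up with terminals that are present through period $p+1$.

By induction, at most $N+aN-M\le2\Delta$ terminals need a spare seat in any period. At most $\Delta$ of the $3\Delta$ elections in Phase 1 are spoiled, so the epoch is served. Lemma \ref{lem:age} gives $\Gamma=O(aQ^3)=O(a\log^9\frac1a)$, which proves Theorem \ref{thm:notice}.

\section{Conclusions and Discussions}
\label{sec:concl}
In the regime \eqref{eq:regime}, the scaling factor $1/2$ found in \cite{jiang18} survives churn even when terminals hear only their own acknowledgments. The relative price is $\rho\sqrt a$ to leading order, split equally between unnoticed vacancies and two-terminal collisions. Listening first replaces the collisions, at two listening actions per slot saved. Beyond $\ell=\rho\sqrt a$ it shortens the vacancies. DRR has about $N$ listeners per slot, whereas a vanishing number per slot already brings the excess down to $O(a\log^{13}\frac1a)$.

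The results have several limits. The lower bound requires a BS that only reports outcomes, since a BS that assigns seats through its acknowledgments could pass on its own knowledge of idle slots. RR-PAIR uses a common clock, error-free feedback and the statistics of a stationary population. Its parameters were chosen to simplify the proof, and we make no claim about its performance at moderate values of $a$. It remains open whether the same constant is attainable without a clock or without knowledge of $N$, and what the exact order of the excess is under advance notice.

\appendices
\section{Proof of Lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gaps}]
A gap of length $X$ contributes $X(X+1)/2$ to the total AoI, and
\[
X(X+1)\ge X^2=2NX-N^2+(X-N)^2 .
\]
The gap lengths sum to $\sum_tn(t)$, which has mean $NT$. The number of gaps is at most the number of successes plus the number of terminals, so its mean is at most $(1-\iota-\kappa+2a)T$. Summing over gaps and dividing by $N^2T$ gives
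\[
2\bar h^{(T)}/N\ge2-(1-\iota-\kappa+2a)+V .
\]
The second assertion follows from $\Gamma^{(T)}\le3\Psi$ and \eqref{eq:scales}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:risk}]
Let $g=r/\sqrt{\max\{r,\eta\}}$. This function is Lipschitz and satisfies
\[
\sqrt r-\sqrt\eta\le g\le\min\{\sqrt r,\ r/\sqrt\eta\}.
\]
Put $\theta_i(t)=s\rho\eps\,g(x_i(t))$, and write $\sum_{i,t}$ for the sum over all present terminals in all slots. Then
\[
\E\sum_{i,t}\theta_i(t)=NTs\rho\eps\int_0^\infty Sg\ \ge\ NTs\rho(\rho-\sqrt\eta)\eps .
\]

Divide the slots of each terminal into \emph{stretches}, ending a stretch at each of its checks. The expected number of stretches is at most $\chi T$. Write a slot of a stretch as $t=c+k$ with $k\ge0$, where $c$ is the preceding check or, for the first stretch, the first slot of the terminal. If $k>D$, the Lipschitz condition gives
\[
\xi_i(t)\ge\mu D\,r(x_i(t))-O(\eps^2)\ge\theta_i(t)-O(\eps^2).
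\]
If $k\le D$, put $r_0=r(x_i(c))$. Then $\xi_i(t)\ge\mu r_0k-O(\eps^2)$ and $\theta_i(t)\le s\rho\eps\sqrt{r_0}+O(\eps^2)$. The sum of $\theta_i(t)-\xi_i(t)$ over these slots of the stretch is therefore at most
\[
\sum_{k\ge0}\big(s\rho\eps\sqrt{r_0}-\mu r_0k\big)_++O(D\eps^2)
\le\frac{s^2\rho^2\eps^2}{2\mu}+O(\eps+D\eps^2)
=(1+o(1))N\frac{s^2\gamma^2}{2y^2}.
\]
Since $\chi\gamma^2/y^2=O(\eps)$, we obtain
\begin{equation}
\label{eq:allrisk}
\frac1{NT}\,\E\sum_{i,t}\xi_i(t)\ge s\rho(\rho-\sqrt\eta)\eps-\frac{s^2\gamma^2}{2y^2}\chi-o(\eps).
\end{equation}

It remains to pass from all slots to regular successes. Call a gap \emph{clean} if it contains no check of its terminal and is followed by a regular success within the horizon. If that success is in slot $t$, each slot $t'$ of the gap satisfies $c_i(t)-c_i(t')\le2N$. Hence $\xi_i(t')\le\xi_i(t)+O(a)$. A clean gap has at most $(1+\delta)N$ slots. The clean gaps thus contribute at most $(1+\delta)\Xi+O(a)$ to the left side of \eqref{eq:allrisk}. This is $\Xi+o(\eps)$, because $\Xi=O(\eps)$.

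A gap with $|X-N|>\delta N$ has $X\le2(X-N)^2/(\delta^2N)$. Such gaps have expected total length at most $2NTV/\delta^2=o(NT)$. Any other gap that is not clean has length at most $2N$, and it contains a check or is the last gap of its terminal. These gaps have expected total length at most $2N\chi T=o(NT)$. Since every risk is $O(\eps)$, the gaps that are not clean contribute $o(\eps)$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:split}]
Each terminal chooses a residue modulo $k$ uniformly at random and runs the given policy in the slots of that residue. By Poisson thinning, each subsystem is the original model with parameters $(a,N/k)$ when time is measured in its own slots. The number of listeners per slot is unchanged.

If a terminal had AoI $h'$ in the most recent slot of its subsystem, its true AoI is at most $kh'+k$. If it has not yet had such a slot, its true AoI is at most $k$. Hence $\bar h\le k\bar h'+k$, where $\bar h'$ is the average AoI of a subsystem. This gives $\Gamma\le\Gamma'+2k/N\le\Gamma'+2a^3$.
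\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:elect}]
For $n$ contenders with $1\le n\le2N$, some $k\in\{1,\dots,J\}$ has $1/4<n2^{-k}\le1/2$. If nobody has succeeded yet, a slot with this $k$ is a success with probability at least $n2^{-k}(1-n2^{-k})\ge1/8$. There are $J^2$ such slots. The election therefore has no winner with probability at most $(7/8)^{J^2}$, which is negligible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:age}]
Count only the successes in Phase 2, which can only increase the AoI, and define gaps accordingly. The first epoch does not affect $\bar h$. Consider a later epoch, and suppose that it and its predecessor are served. Take the gaps that meet this epoch, cut off at its end. A gap of length $X$ contributes at most
\[
\frac{X(X+1)}2=\frac{X(F+1)}2+\frac{X(X-F)}2 .
\]
To obtain its contribution to $\bar h$, we divide by $N$ times the length of the epoch. That length is $\Theta(N/(aG))$ and is at least $HGF$.

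There are $O(N)$ gaps that contain the first slot of the epoch or the first slot of their terminal. Each has length $O(GN)$, because a terminal is seated in the next period that starts and Phase 0 takes at most $GN$ slots. Together they contribute $O(aG^3N)$.

All other gaps start with a success in this epoch. Their lengths sum to at most $\sum_tn(t)$, so the terms $X(F+1)/2$ contribute at most $(F+1)/2$ in expectation. The term $X(X-F)/2$ is positive only for a gap that starts in the last round of a period. In each period, at most $M$ such gaps belong to terminals that do not give up their seats, and these have $X\le F+C$. At most $2m$ belong to terminals that give up a spare or a main seat, and these have $X\le2F+C$. These terms contribute at most
\[
\frac{M(F+C)C/2+O(mN^2)}{NGF}\le(1+o(1))\frac C{2G}+O\!\left(\frac mG\right).
\]

If one of the two epochs is not served, use $h_i(t)\le1+x_i(t)/\mu$. The sum of these bounds over the present terminals is a sum over a Poisson process. Its second moment is $O(N^2/\mu^2)$, since $\int x^2S(x)\,dx=\E L^3/3<\infty$. This is polynomial in $1/a$. By the Cauchy--Schwarz inequality, an event of negligible probability contributes $o(1)$ to $\bar h$.

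Adding the contributions and multiplying by $2/N$ proves the lemma.
\end{IEEEproof}

\end{document}
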